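# Descent over spectral factors at a rate independent of the data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study matrix state-covariance interpolation with the Kullback–Leibler criterion and a scalar, continuous, strictly positive prior. Written in terms of a minimum phase spectral factor, the dual functional is known to have no spurious stationary point. We make this fact quantitative, measuring gradients in the norm defined by the state covariance.

Suppose the Fourier coefficients of the prior are $O(e^{-a\sqrt{|k|}})$ for some $a>0$, as for every rational prior. Then the squared gradient dominates the optimality gap, truncated at one, with a constant that depends on the prior alone. The exponent $1/2$ cannot be lowered. The same decay condition is necessary and sufficient for a gradient step of fixed length to contract small gaps uniformly in the data.

For real analytic priors, steepest descent with refactorization converges globally, at a linear rate determined by the prior and the initial gap. For such priors we also give a method that reaches gap $\varepsilon$ in $O(\log 2m)+\log_2\log_2(1/\varepsilon)$ iterations, where $m$ is the number of channels and the implied constant depends only on the prior.

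## 1 Introduction

Covariance extension and Nevanlinna–Pick interpolation with degree constraint can be solved by convex optimization [5, 9]. The gradient of the dual functional is infinite on the boundary of its domain, and solvers suffer when the interpolant has poles near the unit circle. Enqvist [6] and Blomqvist, Lindquist and Nagamune [4] therefore took a spectral factor as the variable and used homotopy continuation. Avventi [1] proved that every minimum phase stationary point of the reparameterized problem is a global minimum. He also argued, from the form of the Hessian and from simulations, that these variables are much less sensitive to the boundary.

Later work has not quantified this advantage. Zhu [16] proves convergence of a continuation method, with a step length that depends on the instance. Picci and Zhu [11] prove local convergence of a scaled gradient iteration for the scalar circulant problem. The global results for a fixed-point iteration [2], and for Newton's method with a related criterion [13], give no rate that is uniform in the data.

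We show that, for a sufficiently regular positive scalar prior, the difficulty disappears altogether. Theorem 5.1 is a Polyak–Łojasiewicz inequality [12] whose constant is independent of the dimensions, the filter, the covariance data and the position of the poles. The regularity needed is the Gevrey condition (4.1). Theorem 5.2 shows that infinite differentiability is not enough, and Theorem 5.3 shows that (4.1) characterizes uniform convergence of fixed gradient steps near the optimal value. Section 6 derives global iteration bounds for real analytic priors.

The mechanism is that such a prior is a mixture of Poisson kernels whose poles rarely come near the circle. The objective then depends only on values of the spectral factor inside the disc, and these can be controlled without knowing where its zeros are.

## 2 Notation

We write $\int$ for the integral over the unit circle $\mathbb T$ with respect to normalized Lebesgue measure, and $\Psi_k=\int\Psi z^{-k}$. Convolution with the Poisson kernel is denoted by $P_r*$; it multiplies the $k$-th Fourier coefficient by $r^{|k|}$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$.

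For $x>0$ let
$$d(x)=x-1-\log x\ge0 ,$$
and let $d(0)=\infty$. For a matrix $X$ with nonnegative eigenvalues $x_i$, let $d(X)=\sum_i d(x_i)$.

## 3 State-covariance interpolation

Let $A\in\mathbb C^{n\times n}$ have its eigenvalues in the open unit disc, let $B\in\mathbb C^{n\times m}$ have full column rank, and let $(A,B)$ be reachable. Put
$$G(z)=(I-zA)^{-1}B,\qquad \Gamma(F)=\int GFG^* ,$$
where $F$ is continuous and Hermitian valued. Up to a factor $z$ and the substitution $z\to1/z$, this is the filter of [1].

An *instance* is a triple $(A,B,\Sigma)$, of any dimensions, with $\Sigma>0$ in the range of $\Gamma$. A *prior* is a continuous scalar function $\Psi>0$ on $\mathbb T$, normalized by $\int\Psi=1$. Its minimum and maximum are $\psi_-\le1\le\psi_+$, and $\kappa=\psi_+/\psi_-$.

For $C\in\mathbb C^{m\times n}$ let $Q_C=(CG)^*(CG)$ on $\mathbb T$. The dual functional is
$$J(C)=\operatorname{tr}C\Sigma C^*-\int\Psi\log\det Q_C .$$
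Let $\mathcal C$ be the set of minimum phase factors, that is, of those $C$ for which $CG$ is invertible on the closed disc. We use three known facts [1, 8, 16].

**Proposition 3.1**

(a) *If $\Lambda\ge0$ and $G^*\Lambda G>0$ on $\mathbb T$, then $G^*\Lambda G=Q_C$ for some $C\in\mathcal C$. This $C$ is unique up to a unitary left factor and is obtained from a Riccati equation.*

(b) *For every instance and prior there is $\hat C\in\mathcal C$ with $\Gamma(\Psi Q_{\hat C}^{-1})=\Sigma$.*

(c) *If $S>0$ is in the range of $\Gamma$, then $C[S]=(B^*S^{-1}B)^{-1/2}B^*S^{-1}$ belongs to $\mathcal C$ and satisfies $\Gamma(Q_{C[S]}^{-1})=S$.*

The desired interpolant is $\Psi Q_{\hat C}^{-1}$.

### 3.1 The optimality gap

We use the inner product $\langle U,V\rangle_\Sigma=\operatorname{Re}\operatorname{tr}U\Sigma V^*$. It is the Euclidean one in state coordinates for which $\Sigma=I$. The gradient at $C\in\mathcal C$ is
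$$\nabla J(C)=2C\big(I-\Gamma(\Psi Q_C^{-1})\Sigma^{-1}\big),$$
and it satisfies
$$\langle\nabla J(C),V\rangle_\Sigma=2\langle C,V\rangle_\Sigma-2\operatorname{Re}\int\Psi\operatorname{tr}\big(VG(CG)^{-1}\big).\tag{3.1}$$

For $V\in\mathbb C^{m\times n}$ put $f_V=VG(\hat CG)^{-1}$, which is analytic on the closed disc. Proposition 3.1(b) gives
$$\|V\|_\Sigma^2=\int\Psi\|f_V\|^2,\qquad D(C):=J(C)-J(\hat C)=\int\Psi\,d(f_C^*f_C)\ge0.\tag{3.2}$$
Thus the gap $D$ is a weighted Itakura–Saito distance, and it depends on $C$ only through $Q_C$. Applying the Cauchy–Schwarz inequality to the Taylor series of $f_V$ gives
$$\|f_V(z)\|^2\le\frac{\|V\|_\Sigma^2}{\psi_-(1-|z|)},\qquad |z|<1.\tag{3.3}$$

Estimates of the following kind are familiar from the continuity theory of spectral factorization; see [7].

**Lemma 3.1** *Let $Y$ be an $m\times m$ function, analytic and invertible on the closed disc, and let $E=\int d(Y^*Y)$. Then*
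$$\|Y(z)^{-1}\|_2^2\le\exp\Big(1+\frac{2E}{1-|z|}\Big),\qquad|z|<1.$$
*If $Y(0)>0$, then also $\int\|Y-I\|^2\le E$.*

**Proof.** The function $\log\|Y^{-1}\|_2^2$ is subharmonic. On $\mathbb T$ it is at most $1+d(Y^*Y)$, since $-\log x\le1+d(x)$. The Poisson kernel at $z$ is at most $2/(1-|z|)$, which gives the first claim.

If $Y(0)>0$, the mean value property for $Y$ and $\log|\det Y|$ gives
$$E-\int\|Y-I\|^2=2\,d(Y(0))\ge0.\qquad\square$$

For $C\in\mathcal C$, the polar decomposition lets us choose the unitary factor in $\hat C$ so that $f_C(0)>0$. With this choice,
$$\|C-\hat C\|_\Sigma^2\le\kappa D(C).\tag{3.4}$$

### 3.2 On the choice of variables

No uniform theory of gradient steps is possible in the convex variable $\Lambda$, where $Q=G^*\Lambda G$ and the gradient is $\Sigma-\Gamma(\Psi Q^{-1})$.

To see this, take $\Psi=1$, $G=(1,z)^T$, $\hat CG=1-\hat\lambda z$ and $CG=1-\lambda z$, with $0<\hat\lambda<\lambda<1$. Then
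$$D(C)=\frac{(\lambda-\hat\lambda)^2}{1-\hat\lambda^2}\le1-\hat\lambda,\qquad \int Q_C^{-1}=\frac1{1-\lambda^2}.$$
So for each $\delta>0$ there is an instance whose gradient in $\Lambda$ is unbounded on $\{D\le\delta\}$, whatever norm is chosen.

## 4 On the choice of the prior

The relevant condition is that, for some $M,a>0$,
$$|\Psi_k|\le Me^{-a\sqrt{|k|}}\qquad\text{for all }k.\tag{4.1}$$
It holds for real analytic priors, and hence for rational ones. The same decay describes the dual of the Smirnov class, by a theorem of Yanagihara [15].

The next lemma is a weighted substitute for Jensen's inequality. Put
$$\omega_\eta(r)=(1-r)^{-3}\exp\Big(1+\frac{2\eta}{1-r}\Big).$$

**Lemma 4.1** *Let the prior satisfy (4.1). There are $\eta,K>0$ with the following property. If $u$ is subharmonic near the closed disc, $b\ge0$, and*
$$u(0)\ge-b,\qquad u(z)\le b\,\omega_\eta(|z|)\quad\text{for }|z|<1,$$
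*then $\int\Psi u\ge-Kb$. If $\Psi$ is real analytic, every $\eta>0$ is admissible, with $K$ depending on $\eta$.*

**Proof.** We first construct a representation
$$\Psi=\sum_jP_{r_j}*\phi_j,\qquad\phi_j\ge0,\qquad K:=\sum_j\big(1+\omega_\eta(r_j)\big)\max\phi_j<\infty.\tag{4.2}$$

If $\Psi$ is real analytic, its coefficients decay geometrically. Hence $\phi=\sum_k\Psi_kr^{-|k|}z^k$ is continuous and positive for $r<1$ close to $1$. Then $\Psi=P_r*\phi$, which is (4.2) for every $\eta$.

In general, for $k\ge1$ put $r_k=e^{-a/(2\sqrt k)}$ and
$$\phi_k=r_k^{-k}\big(2|\Psi_k|+\Psi_kz^k+\overline{\Psi_k}z^{-k}\big),\qquad\text{so that}\quad 0\le\phi_k\le4Me^{-a\sqrt k/2}.$$
The function $\Psi-\sum_{k>N}P_{r_k}*\phi_k$ is a trigonometric polynomial. It tends uniformly to $\Psi$ as $N\to\infty$. For large $N$ it is therefore positive, and the analytic case applies to it. Since $1/(1-r_k)\le1+2\sqrt k/a$, the series defining $K$ converges for $\eta=a^2/16$.

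Now let $u$ be as in the statement, and put $u_r(\zeta)=u(r\zeta)$ on $\mathbb T$. Subharmonicity gives $P_r*u\ge u_r$ and $\int u_r\ge u(0)$. The negative part of $u_r$ thus satisfies $\int u_r^-\le b\,\omega_\eta(r)+b$. For $\phi\ge0$ we get
$$\int(P_r*\phi)\,u=\int\phi\,(P_r*u)\ge\int\phi\,u_r\ge-b\big(1+\omega_\eta(r)\big)\max\phi .$$
Summing over $j$ proves the claim. $\square$

## 5 Properties of the optimization

### 5.1 Gradient domination

We look for a descent direction by moving along the segment that joins $Q_C$ to $Q_{\hat C}$. Such segments in a convex parameterization are also used to prove gradient domination in linear quadratic control [14], with constants that depend on the system. Here the factorization is arbitrarily badly conditioned along the segment, so we use a finite displacement in place of the tangent vector.

**Theorem 5.1** *Let the prior satisfy (4.1). There is $\mu>0$, depending only on $\Psi$, such that for every instance and every $C\in\mathcal C$*
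$$\|\nabla J(C)\|_\Sigma^2\ge\mu\min\{D(C),1\}.$$

**Proof.** Assume $D(C)>0$, and take $\eta,K$ from Lemma 4.1. For $0<t\le1/2$ let $C_t\in\mathcal C$ satisfy
$$Q_{C_t}=(1-t)Q_C+tQ_{\hat C}.$$
Put $Y=CG(C_tG)^{-1}$, and choose the unitary factor in $C_t$ so that $Y(0)>0$. Let
$$\Delta=D(C)-D(C_t),\qquad\xi=\Delta/\psi_- .$$

*Step 1: the decrease controls $Y$ on the circle.* At a point of $\mathbb T$, let $x_i$ be the eigenvalues of $f_C^*f_C$. The eigenvalues of $f_{C_t}^*f_{C_t}$ are $q_i=(1-t)x_i+t$, and those of $Y^*Y$ are $y_i=x_i/q_i$. Thus $\Delta=\int\Psi\sum_iw_i$, where
$$w_i=d(x_i)-d(q_i)=d(y_i)+t(1-t)\frac{(1-x_i)^2}{q_i}.\tag{5.1}$$
Convexity of $d$ gives $\Delta\ge tD(C)$. Moreover $\Delta$ is continuous in $t$ and tends to $0$ with $t$. By (5.1),
$$\int d(Y^*Y)\le\int\sum_iw_i\le\xi .$$

Next, $1-y_i=t(1-x_i)/q_i$. If $x_i\ge1/2$, then $q_i\ge1/2$, and (5.1) gives $(1-y_i)^2\le4tw_i$. If $x_i<1/2$, it gives $0<1-y_i\le4w_i$. Therefore
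$$\|Y^*Y-I\|\le2\Big(t\sum_iw_i\Big)^{1/2}+4\sum_iw_i .$$

Put $N=Y-I$. By Lemma 3.1, $\int\|N\|^2\le\xi$. Since $N+N^*=Y^*Y-I-N^*N$, we conclude that
$$\int\|N+N^*\|\le\beta:=2\sqrt{t\xi}+5\xi .$$

*Step 2: estimates inside the disc.* As $N(0)$ is Hermitian, the Schwarz formula reads
$$N(z)=\frac12\int\frac{\zeta+z}{\zeta-z}\big(N(\zeta)+N(\zeta)^*\big).$$
Hence $\|N(z)\|\le\beta/(1-|z|)$ and $\|N'(z)\|\le\beta/(1-|z|)^2$.

Consider the analytic function
$$h=\operatorname{tr}(Y^{-1}-I)+\log\det Y,\qquad h(0)\text{ real},$$
and put $u=\operatorname{Re}h$. Its derivative is $h'=\operatorname{tr}(N'Y^{-2}N)$. Suppose $\xi\le\eta$. Lemma 3.1 then gives
$$|h'(z)|\le\beta^2\omega_\eta(|z|).$$
Since $d(1/x)\le(x-1)^2/x$, we also have
$$0\le h(0)=d\big(Y(0)^{-1}\big)\le\beta^2\|Y(0)^{-1}\|_2\le\beta^2\omega_\eta(0).$$
Thus $u(0)\ge0$ and $u(z)\le2\beta^2\omega_\eta(|z|)$. By Lemma 4.1,
$$2\int\Psi u\ge-4K\beta^2\ge-\frac{K(32t+200\xi)}{\psi_-}\,\Delta .$$
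The right side is at least $-\Delta/2$ whenever
$$t,\ \xi\le t_0:=\min\Big\{\frac12,\ \eta,\ \frac{\psi_-}{464K}\Big\}.\tag{5.2}$$

*Step 3: the gradient.* Let $V=C_t-C$, which is nonzero because $\Delta>0$. We have $VG(CG)^{-1}=Y^{-1}-I$ and
$$-\Delta=2\langle C,V\rangle_\Sigma+\|V\|_\Sigma^2+2\int\Psi\log|\det Y| .$$
Combining this with (3.1) gives the identity
$$-\langle\nabla J(C),V\rangle_\Sigma=\Delta+\|V\|_\Sigma^2+2\int\Psi u .$$
Under (5.2) the right side is at least $\Delta/2+\|V\|_\Sigma^2\ge\sqrt{2\Delta}\,\|V\|_\Sigma$. Hence $\|\nabla J(C)\|_\Sigma^2\ge2\Delta$.

If $t=t_0$ gives $\xi\le t_0$, take this value of $t$. Then $\Delta\ge t_0D(C)$. Otherwise, by continuity, some $t<t_0$ gives $\xi=t_0$, and then $\Delta=t_0\psi_-$. The theorem follows with $\mu=2t_0\psi_-$. $\square$

The regularity assumption cannot be weakened to any smaller exponent. The following result is proved in the appendix.

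**Theorem 5.2** *For every $\alpha\in(0,1/2)$ there is a prior with $\Psi_k=O(e^{-|k|^\alpha})$, together with a sequence of scalar covariance extension instances and minimum phase factors $C_j$, such that*
$$\|\nabla J(C_j)\|_\Sigma\to0,\qquad D(C_j)\to\infty .$$

So although stationarity implies optimality for every prior, approximate stationarity may give no uniform information even for a smooth one.

### 5.2 Sufficient decrease

A step of fixed length may move zeros of $\det CG$ across the circle. The next estimate allows for this.

**Proposition 5.1** *Let the prior satisfy (4.1), let $\eta$ be admissible in Lemma 4.1, and put $\delta=\psi_-\eta$. There is $L$, depending only on $\Psi$ and $\eta$, such that*
$$D\big(C-\tau\nabla J(C)\big)\le D(C)-\frac\tau2\|\nabla J(C)\|_\Sigma^2$$
*for every instance, every $C\in\mathcal C$ with $D(C)\le\delta$, and $0<\tau\le1/L$.*

**Proof.** Put $\omega_0=\omega_\eta(0)$ and $\rho^2=\psi_-/(4\omega_0)$. Let $\|V\|_\Sigma\le\rho$ and $X=f_Vf_C^{-1}$. Since $\int d(f_C^*f_C)\le\eta$, Lemma 3.1 and (3.3) give
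$$\|X(z)\|^2\le\psi_-^{-1}\|V\|_\Sigma^2\,\omega_\eta(|z|).$$
In particular $\|X(0)\|\le1/2$.

The function $u=\log|\det(I+X)|-\operatorname{Re}\operatorname{tr}X$ is subharmonic. For a complex number $\lambda$, the quantity $\log|1+\lambda|-\operatorname{Re}\lambda$ is at most $|\lambda|^2/2$. It is at least $-|\lambda|^2$ when $|\lambda|\le1/2$. Summing over the eigenvalues of $X$ gives
$$u\le\tfrac12\|X\|^2,\qquad u(0)\ge-\|X(0)\|^2 .$$
So Lemma 4.1 applies with $b=\omega_0\|V\|_\Sigma^2/\psi_-$, and
$$J(C+V)-J(C)-\langle\nabla J(C),V\rangle_\Sigma=\|V\|_\Sigma^2-2\int\Psi u\le\frac L2\|V\|_\Sigma^2,\tag{5.3}$$
where $L=\max\{2+4K\omega_0/\psi_-,\ 2\delta/\rho^2\}$.

Take $V$ of norm $\rho$ in the direction of $-\nabla J(C)$. Since $D\ge0$, (5.3) gives
$$\|\nabla J(C)\|_\Sigma\le\delta/\rho+L\rho/2\le L\rho .$$
Hence $V=-\tau\nabla J(C)$ is allowed in (5.3), which proves the claim. $\square$

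### 5.3 Characterization

We can now identify the priors for which the spectral factor gives a uniformly well-conditioned problem.

**Theorem 5.3** *For a prior $\Psi$ the following are equivalent.*

(i) *Condition (4.1) holds for some $M,a>0$.*

(ii) *There are $\delta,c_1,c_2>0$ such that, for every instance and every $C\in\mathcal C$ with $D(C)\le\delta$,*
$$c_1D(C)\le\|\nabla J(C)\|_\Sigma^2\le c_2D(C).$$

(iii) *There are $\delta,\tau>0$ and $q<1$ such that, for every instance and every $C\in\mathcal C$ with $D(C)\le\delta$,*
$$D\big(C-\tau\nabla J(C)\big)\le q\,D(C).$$

**Proof.** Assume (i), and decrease $\delta$ in Proposition 5.1 so that $\delta\le1$. That proposition and Theorem 5.1 give (ii) with $c_1=\mu$ and $c_2=2L$. They give (iii) with $\tau=1/L$ and $q=1-\mu/(2L)$.

For the converse we use the scalar covariance extension instances
$$G=(1,z,\dots,z^{n-1})^T,\qquad\Sigma=\Gamma(\Psi),\qquad\hat CG=1.\tag{5.4}$$
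Here $f_C$ ranges, as $n$ and $C\in\mathcal C$ vary, over all polynomials without zeros in the closed disc. By (3.1),
$$\langle\nabla J(C),V\rangle_\Sigma=2\operatorname{Re}\int\Psi\big(\overline{f_C}-1/f_C\big)f_V.\tag{5.5}$$

Since $x\le2d(x)+2$, the bound $D(C)\le\delta$ implies $\|C\|_\Sigma^2\le2\delta+2$. Consequently each of (ii) and (iii) implies that the gradient is bounded on $\{C\in\mathcal C:D(C)\le\delta\}$, uniformly in $n$. Taking $f_V$ to be a constant of modulus one in (5.5), we obtain $M_1$ such that $|\int\Psi/f_C|\le M_1$ on these sets.

We finish with the test functions used for the Smirnov class in [15]. Fix $0<s<\min\{1,\delta/(2\psi_+)\}$, and for $|\lambda|<1$ let
$$f(z)=\exp\Big(-s\,\frac{1+\lambda z}{1-\lambda z}\Big).$$
As $|f|\le1$, we have $\int\Psi\,d(|f|^2)\le2s\psi_+<\delta$. The Taylor polynomials of $f$ converge uniformly on the closed disc and are eventually free of zeros there. Hence $|\int\Psi/f|\le M_1$.

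Write $\exp\big(s\frac{1+z}{1-z}\big)=\sum_kb_kz^k$. We have shown that $\sum_kb_k\Psi_{-k}\lambda^k$ is bounded by $M_1$ in the disc. Thus $b_k|\Psi_{-k}|\le M_1$. For $k\ge1/s$ and $j=\lfloor\sqrt{sk}\rfloor$,
$$b_k\ge\frac{(2s)^j}{j!}\binom{k-1}{j-1}\ge\frac1k\Big(\frac{2sk}{j^2}\Big)^j\ge\frac{2^j}{k}.$$
Since $\Psi$ is real, (4.1) follows. $\square$

## 6 Descent algorithms

### 6.1 Convergence of steepest descent

Given $C_k\in\mathcal C$, let
$$C_k'=C_k-\tau_k\nabla J(C_k),\qquad C_{k+1}\in\mathcal C\ \text{ with }\ Q_{C_{k+1}}=Q_{C_k'}.\tag{6.1}$$
The second operation leaves $J$ unchanged, and it can be omitted when $C_k'\in\mathcal C$. This is a damped matrix analogue of the iteration in [11].

Proposition 3.1(a) provides $C_{k+1}$ unless $\det C_k'G$ vanishes somewhere on $\mathbb T$. This happens for only finitely many $\tau_k$, and we assume these values are avoided. Indeed,
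$$p(z)=\det(C_k'G(z))\det(I-zA)$$
is a polynomial of degree at most $n$. The resultant of $p$ and $z^n\overline{p(1/\bar z)}$, both taken with formal degree $n$, is a polynomial in $\tau_k$. It vanishes at the exceptional values and does not vanish at $0$.

**Theorem 6.1** *Let the prior be real analytic and let $D_0\ge1$. There are $\tau>0$ and $q<1$, depending only on $\Psi$ and $D_0$, with the following property. For every instance, every $C_0\in\mathcal C$ with $D(C_0)\le D_0$, and step lengths $\tau_k\in[\tau/2,\tau]$, the iteration (6.1) satisfies*
$$D(C_k)\le q^kD(C_0).$$

**Proof.** Apply Proposition 5.1 with $\eta=D_0/\psi_-$, and put $\tau=1/L$. If $D(C_k)\le D_0$, Theorem 5.1 gives
$$D(C_{k+1})\le D(C_k)-\frac{\tau\mu}4\min\{D(C_k),1\}\le\Big(1-\frac{\tau\mu}{4D_0}\Big)D(C_k).$$
The claim follows by induction. $\square$

By (3.4), the factors also converge linearly, up to unitary left factors.

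### 6.2 About the starting point

The maximum entropy factor $C[\Sigma]$ has gap at most $m\log\kappa$, as shown below. From this point the rate in Theorem 6.1 depends only on $\Psi$ and $m$. However, our constants grow exponentially with $D_0$, so a better start is useful.

Writing $Q_k=Q_{C_k}$, define
$$S_0=\Sigma,\qquad C_k=C[S_k],\qquad S_{k+1}=S_k+\psi_+^{-1}\big(\Sigma-\Gamma(\Psi Q_k^{-1})\big).\tag{6.2}$$
Up to an invertible left factor, $C_{k+1}$ equals
$$C_k-(2\psi_+)^{-1}\nabla J(C_k)\,\Sigma S_{k+1}^{-1}.$$
So (6.2) is a variable metric step over spectral factors. It needs neither a line search nor a Riccati equation. It is also a Bregman gradient step for the entropy, and the next proof is the relative smoothness argument of [3, 10] in this setting.

**Proposition 6.1** *For every prior and every instance, (6.2) is well defined, $D(C_0)\le m\log\kappa$, and*
$$D(C_k)\le m\,\psi_+\log\kappa\,(1-1/\kappa)^k\qquad(k\ge1).$$

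**Proof.** By Proposition 3.1(c),
$$\psi_+S_{k+1}=\Sigma+\Gamma\big((\psi_+-\Psi)Q_k^{-1}\big).$$
This matrix is positive definite and lies in the range of $\Gamma$, so the iteration is well defined.

Put $\hat Q=Q_{\hat C}$, $E_k=\int d(\hat QQ_k^{-1})$ and
$$\ell_k(C)=J(C)+\int(\psi_+-\Psi)\,d(Q_CQ_k^{-1}).$$
Up to additive constants, $\ell_k(C)$ equals
$$\psi_+\Big(\operatorname{tr}CS_{k+1}C^*-\int\log\det Q_C\Big),$$
and hence equals $\psi_+\int d(Q_CQ_{k+1}^{-1})$. Therefore
$$\psi_+E_{k+1}=\ell_k(\hat C)-\ell_k(C_{k+1})\le(\psi_+-\psi_-)E_k-D(C_{k+1}).$$
It follows that $D(C_k)\le\psi_+(1-1/\kappa)^kE_0$ for $k\ge1$.

Finally,
$$\int\operatorname{tr}\hat QQ_0^{-1}=\|\hat C\|_\Sigma^2=m,\qquad\int\Psi\operatorname{tr}Q_0\hat Q^{-1}=\|C_0\|_\Sigma^2=m .$$
Concavity of the logarithm then gives
$$E_0=\int\log\det Q_0\hat Q^{-1}\le m\log\frac1{\psi_-},\qquad D(C_0)=\int\Psi\log\det\hat QQ_0^{-1}\le m\log\psi_+ .$$
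Both are at most $m\log\kappa$. $\square$

### 6.3 Convergence of Newton's method

Let the prior be real analytic. As in Lemma 4.1, write $\Psi=P_r*\phi$ with $r<1$ and $\phi\ge0$ continuous. Note that $\int\phi=1$. Define
$$\tilde J(C)=\|C\|_\Sigma^2-2\int\phi(\zeta)\log|\det CG(r\zeta)| .$$
Then $\tilde J=J$ on $\mathcal C$, and $\tilde J\ge J$ everywhere by subharmonicity. Unlike $J$, the function $\tilde J$ stays smooth when a zero crosses $\mathbb T$.

Given $C^0\in\mathcal C$, we remove the unitary freedom by restricting $\tilde J$ to the real linear space
$$\mathcal S=\{V:\ VB(C^0B)^{-1}\text{ is Hermitian}\},$$
which contains $C^0$.

**Theorem 6.2** *Let the prior be real analytic, with $r$ as above. For any instance, let $C^0$ be the result of*
$$\Big\lceil\kappa\log\frac{1024\,m\,\kappa^8}{(1-r)^3}\Big\rceil$$
*steps of (6.2). Then Newton's method with unit steps for $\tilde J$ on $\mathcal S$, started at $C^0$, is well defined and converges to a minimum phase minimizer of $J$. Its iterates satisfy*
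$$D(C^k)\le2^{-2^{k+1}}.$$

**Proof.** Put $b=(\kappa/(1-r))^{1/2}\ge1$ and $\rho=1/(32\kappa b^3)$. Since $\psi_+\log\kappa\le\kappa^2$, Proposition 6.1 gives $D(C^0)\le\rho^2/\kappa$.

Choose $\hat C$ so that $T=f_{C^0}(0)=C^0B(\hat CB)^{-1}$ is positive definite. Then $\hat C\in\mathcal S$, and $\|C^0-\hat C\|_\Sigma\le\rho$ by (3.4).

The gradient of $\tilde J$ vanishes at $\hat C$. Its second differential there is
$$2\|V\|_\Sigma^2+2\operatorname{Re}\int\Psi\operatorname{tr}f_V^2=\int\Psi\|f_V+f_V^*\|^2\le4\|V\|_\Sigma^2 .$$
For $V\in\mathcal S$ we have $f_V(0)=HT$ with $H$ Hermitian, and
$$\|HT+TH\|^2=2\|HT\|^2+2\operatorname{tr}(HTHT)\ge2\|HT\|^2 .$$
Parseval's identity gives $\int\|f_V+f_V^*\|^2\ge2\int\|f_V\|^2$. Thus the Hessian on $\mathcal S$ at $\hat C$ has its spectrum in $[2/\kappa,4]$.

By (3.3) and $\psi_-\ge1/\kappa$, we have $\|f_V(z)\|\le b\|V\|_\Sigma$ for $|z|\le r$. On the ball $\|C-\hat C\|_\Sigma\le\rho$ this gives $\|f_C(z)^{-1}\|_2\le2$ for such $z$. The third differential of $\tilde J$ in the directions $V_1,V_2,V_3$ is
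$$-2\operatorname{Re}\int\phi(\zeta)\operatorname{tr}(X_1X_2X_3+X_1X_3X_2),\qquad X_i=(f_{V_i}f_C^{-1})(r\zeta).$$
Its norm on the ball is at most $32b^3=1/(\kappa\rho)$. Hence the Hessian on $\mathcal S$ has its spectrum in $[1/\kappa,5]$ throughout the ball.

By Taylor's formula, the errors $e_k=\|C^k-\hat C\|_\Sigma$ satisfy $e_{k+1}\le e_k^2/(2\rho)$. So $e_k\le2\rho\,2^{-2^k}$, and
$$D(C^k)\le\tilde J(C^k)-\tilde J(\hat C)\le\tfrac52e_k^2\le2^{-2^{k+1}}.\qquad\square$$

The intermediate Newton iterates need not be minimum phase, and no stability test is required.

If $\Psi$ is a trigonometric polynomial of degree $p\ge1$, then $|\Psi_k|\le1$ shows that we may take $r^{-p}=1+1/((2p+1)\kappa)$. For $\varepsilon\le1/2$, gap $\varepsilon$ is then reached in
$$O\big(\kappa\log(2m\kappa p)\big)+\log_2\log_2(1/\varepsilon)$$
iterations, for all $n$, $A$, $B$ and $\Sigma$.

## 7 Conclusions

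For a positive scalar prior satisfying (4.1), the spectral factor removes the ill-conditioning caused by poles near the unit circle. In the norm given by $\Sigma$, the gradient certifies accuracy with a constant determined by the prior. Near the optimal value, gradient steps of fixed length contract uniformly exactly for these priors. For real analytic priors this leads to global iteration bounds that do not involve the order of the filter or the covariance data.

The bounds count iterations in exact arithmetic, and they deteriorate as the prior approaches zero. Priors that vanish on the circle and matrix valued priors are not covered. For the inequality of Theorem 5.1 taken alone, we have shown that the exponent in (4.1) is sharp, but we have not determined all the priors for which it holds.

## Appendix

### Proof of Theorem 5.2

*Reduction.* It suffices to find a prior with the stated decay, and functions $F_j$ that are analytic in the disc and continuous on its closure, such that
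$$F_j(0)=0,\qquad\int|F_j|\to0,\qquad F_j=\Psi\ \text{ on some arc }I_j.\tag{A.1}$$

Indeed, put $v=1-F_j/\Psi$ and let $\varepsilon>0$. By the Weierstrass and Fejér–Riesz theorems there is a polynomial $f$ without zeros in the closed disc such that
$$|v|<|f|^2\le|v|+\varepsilon\quad\text{on }\mathbb T .$$
Let $f=f_C$ in an instance (5.4). Since $\int F_jf_V/f=0$, formula (5.5) becomes
$$\langle\nabla J(C),V\rangle_\Sigma=2\operatorname{Re}\int\Psi\,(|f|^2-v)\,f_V/f .$$
The Cauchy–Schwarz inequality gives
$$\|\nabla J(C)\|_\Sigma^2\le4\int\Psi\,\frac{\big||f|^2-v\big|^2}{|f|^2}\le4\int\Psi\,\big(2|v|-2\operatorname{Re}v+\varepsilon\big)\le16\int|F_j|+4\varepsilon .$$
On the other hand $|f|^2\le\varepsilon$ on $I_j$, so $D(C)\to\infty$ as $\varepsilon\to0$. Choosing $\varepsilon$ small enough for each $j$ gives the theorem.

*The analytic functions.* Put $h_j=2^{-j}$ and $N_j=\lfloor2^j/j\rfloor$. With $s=(1-z)/(1+z)$ and the principal square root, define
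$$R_j=\sqrt{1+s^2/h_j^2},\qquad g_j=\frac{R_j-1}{R_j+1},\qquad\Phi_j=\big(g_j/g_j(0)\big)^{N_j}.$$
The function $g_j$ is analytic in the disc and continuous on its closure. It satisfies $|g_j|\le1$ and $g_j(0)\ge1-2h_j$. Hence, for large $j$,
$$\int|\Phi_j-1|^2=\int|\Phi_j|^2-1\le(1-2h_j)^{-2N_j}-1\to0 .$$

For $z=e^{i\theta}$ we have $s=-i\tan(\theta/2)$. Thus $g_j(e^{i\theta})$ extends analytically to the complex disc $|\theta|\le h_j/2$. There it is real for real $\theta$, and
$$|g_j|=\frac{|s/h_j|^2}{|R_j+1|^2}\le\frac14 .$$
For large $j$ it follows that $|\Phi_j|\le2\cdot4^{-N_j}$ on this disc.

*The prior.* Choose $\nu>1$ with $1/(2\nu)>\alpha$. Let $\chi$ be a cutoff function in the Gevrey class of order $\nu$, so that $|\chi^{(l)}|\le c^{l+1}l!^{\nu}$. Take it with values in $[0,1]$, supported in $[-1/4,1/4]$ and equal to $1$ on $[-1/8,1/8]$. For $|\theta|\le\pi$ and a large $j_0$, define
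$$\Psi(e^{i\theta})=1-\sum_{j\ge j_0}\chi\Big(\frac{\theta-h_j}{h_j}\Big)\,\Phi_j\big(e^{i(\theta-h_j)}\big).$$
The terms are real, uniformly small and have disjoint supports. So $\Psi>0$, and (A.1) holds with
$$F_j(z)=1-\Phi_j(e^{-ih_j}z),\qquad I_j=\{e^{i\theta}:|\theta-h_j|\le h_j/8\}.$$

By Cauchy's estimates and Leibniz's rule, the $l$-th derivative of the $j$-th term is at most
$$c_1^{l+1}\,l!^{\nu}\,2^{jl}\,4^{-N_j}.$$
For fixed $l$ this is summable in $j$, so $\Psi$ is smooth. Since $N_j\ge c_2\,2^{j/\nu}$, we have $\sup_j2^{jl}4^{-N_j}\le c_3^{l+1}l!^{\nu}$. Therefore $|\partial_\theta^l\Psi|\le c_4^{l+1}l!^{2\nu}$.

Integrating by parts $l$ times and optimizing over $l$ gives
$$\Psi_k=O\big(e^{-c_5|k|^{1/(2\nu)}}\big)=O\big(e^{-|k|^\alpha}\big).$$
Finally, divide $\Psi$ and all the $F_j$ by $\int\Psi$. $\square$

## Bibliography

[1] E. Avventi, *Spectral Moment Problems: Generalizations, Implementation and Tuning*, PhD thesis, KTH, 2011, Paper A.

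[2] G. Baggio, Further results on the convergence of the Pavon–Ferrante algorithm for spectral estimation, arXiv:1612.03570.

[3] H. H. Bauschke, J. Bolte and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, *Math. Oper. Res.* 42 (2017).

[4] A. Blomqvist, A. Lindquist and R. Nagamune, Matrix-valued Nevanlinna–Pick interpolation with complexity constraint: an optimization approach, *IEEE Trans. Automat. Control* 48 (2003).

[5] C. I. Byrnes, T. T. Georgiou and A. Lindquist, A generalized entropy criterion for Nevanlinna–Pick interpolation with degree constraint, *IEEE Trans. Automat. Control* 46 (2001).

[6] P. Enqvist, A homotopy approach to rational covariance extension with degree constraint, *Int. J. Appl. Math. Comput. Sci.* 11 (2001).

[7] L. Ephremidze, E. Shargorodsky and I. Spitkovsky, Quantitative results on continuity of the spectral factorization mapping, arXiv:1804.00039.

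[8] T. T. Georgiou, Spectral analysis based on the state covariance: the maximum entropy spectrum and linear fractional parametrization, *IEEE Trans. Automat. Control* 47 (2002).

[9] T. T. Georgiou and A. Lindquist, Kullback–Leibler approximation of spectral density functions, *IEEE Trans. Inform. Theory* 49 (2003).

[10] H. Lu, R. M. Freund and Yu. Nesterov, Relatively smooth convex optimization by first-order methods, and applications, *SIAM J. Optim.* 28 (2018).

[11] G. Picci and B. Zhu, A new algorithm for circulant rational covariance extension and applications to finite-interval smoothing, arXiv:1609.09272.

[12] B. T. Polyak, Gradient methods for the minimisation of functionals, *USSR Comput. Math. Math. Phys.* 3 (1963).

[13] F. Ramponi, A. Ferrante and M. Pavon, A globally convergent matricial algorithm for multivariate spectral estimation, arXiv:0809.5024.

[14] Y. Sun and M. Fazel, Learning optimal controllers by policy gradient: global optimality via convex parameterization, *Proc. IEEE Conf. Decision and Control*, 2021.

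[15] N. Yanagihara, Multipliers and linear functionals for the class $N^+$, *Trans. Amer. Math. Soc.* 180 (1973).

[16] B. Zhu, On the well-posedness of a parametric spectral estimation problem and its numerical solution, arXiv:1802.09330.
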